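# The Noise Floor of Dual Koopman Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual Koopman observer estimates the state of a nonlinear system by a linear operation on the output. This paper determines what linearity costs when the output is noisy. We consider real analytic systems of dimension $n\ge2$ in the basin of a stable equilibrium whose eigenvalues satisfy a weak Diophantine condition. Finitely many generic analytic outputs are measured on a finite time window, with error at most $\delta$. A nonlinear estimator then has error $O(\delta)$, whereas linear observers cannot estimate a given nonconstant analytic observable with error $O(\delta^a)$ for any $a>0$. For almost every polynomial vector field of degree at least two with such a linear part, their best worst-case error on each state coordinate is
$$\exp\big(-(\log 1/\delta)^{1/\kappa+o(1)}\big),\qquad \kappa=n+\frac{(n-1)\pi}{\pi-2\theta},$$
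where $\theta$ is the largest angle between an eigenvalue and the negative real axis. Stable dual Koopman observers with constant polynomial gains achieve this rate. For the same systems, uniform convergence at rate $\beta<0$ on a complex neighbourhood of the equilibrium forces a peaking constant of at least $\exp(c|\beta|^n)$ for large $|\beta|$.

**Key words:** nonlinear observer design; Koopman operator; measurement noise; minimax estimation; Hardy space on the polydisc.

## 1 Introduction

An observer is useful only to the extent that it tolerates measurement errors. For an observable linear system, an error of size $\delta$ on the output causes an error of order $\delta$ on the state. Faster convergence amplifies noise, but high-gain designs show that a power of the convergence rate is enough (Khalil and Praly, 2014).

The Koopman operator carries linear design methods over to nonlinear systems. Surana and Banaszuk (2016) used it under the assumption that the state and the output lie in a finite span of eigenfunctions. Mohet, Mauroy and Winkin (2025) removed this assumption by working with the dual Koopman system on the Hardy space on the polydisc. For a stable equilibrium, and under a spectral condition on the output, they obtained a Luenberger observer with an arbitrary exponential rate. They also pointed out that high rates produce large overshoots. More recently, Tang (2026) developed observability notions and a data-driven synthesis in Sobolev-type spaces, and Pouladi (2026) gave robustness certificates for finite-dimensional lifted models. See Mezić et al. (2026) for a survey.

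These works bound the error of particular designs from above. To our knowledge, the following question has not been asked: *how accurate can a dual Koopman observer be, over all gains, when the sensor has accuracy $\delta$?* Minimax estimation with bounded noise is well understood for linear systems (see, e.g., Baranowski, 2026), and its duality theory is classical (Micchelli and Rivlin, 1977; Donoho, 1994). The difficulty here is spectral. About $r^n$ Koopman eigenvalues have modulus at most $r$, and they fill a sector. The moment method (Fattorini and Russell, 1971; Miller, 2004), which needs summable reciprocals of the eigenvalues, does not apply.

We answer the question for generic outputs and Diophantine spectra. Under an explicit condition on the Koopman modes, and for complex initial conditions as in Mohet et al. (2025), accuracy $\varepsilon$ requires and is achieved with
$$\log(1/\delta)\asymp(\log 1/\varepsilon)^\kappa .$$
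For real initial conditions, and for almost every polynomial vector field, the same law holds up to logarithmic factors. A real spectrum gives $\kappa=2n-1$, and $\kappa$ tends to infinity as the damping vanishes. The exponent does not depend on the number of sensors or on the length of the window.

The exponent has a simple origin. Accuracy $e^{-r}$ requires resolving about $r^n$ modes. Separating them uses about $r^n$ digits of the output at times of order $r^{n-1}$. Reaching these times by analytic continuation multiplies the number of digits by $(r^{n-1})^{\pi/(\pi-2\theta)}$. The main work is to show that no linear observer does better. We combine a dimension count, in the spirit of Mandache (2001), with a Phragmén–Lindelöf argument outside the spectral sector. The upper bound uses Prony's method and the two-constants theorem (Ransford, 1995; see also Trefethen, 2020).

Section 2 introduces the setting, and Section 3 gives the attainable accuracy. Section 4 studies the transfer function of a linear observer on the Koopman spectrum. The main theorem is proved in Section 5 and applied to polynomial systems in Section 6. Section 7 concludes.

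## 2 Koopman modes and linear observers

This section fixes the class of systems, the class of observers, and the meaning of a generic output.

### 2.1 Preliminaries

Let $n\ge2$, $m\ge1$ and $T>0$. Consider
$$\dot x=F(x),\quad x(0)=x_0\in S,\qquad y(t)=h(x(t))+w(t),\quad 0\le t\le T,$$
with flow $\varphi^t$ and continuous noise $w$. Let $X=\mathbb H^2(\mathbb D^n)$, and let $X_{\mathbb R}$ be the set of its elements with real Taylor coefficients. The output map is $h\in X_{\mathbb R}^m$. The quantity to be estimated is $g(x(T))$ with $g\in X_{\mathbb R}$. The main example is a coordinate $p_i(x)=x_i$.

- **Assumption 1 (stable equilibrium).** The field $F$ is holomorphic, $F(\bar x)=\overline{F(x)}$, and the origin is an equilibrium whose basin contains $\overline{\mathbb D^n}$. The eigenvalues $-\mu_1,\dots,-\mu_n$ of the Jacobian matrix satisfy $\operatorname{Re}\mu_j>0$.
- **Assumption 2 (Diophantine eigenvalues).** For some $C$ and all $k\in\mathbb Z^n\setminus\{0\}$, we have $|k\cdot\mu|\ge e^{-C|k|}$.
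- **Assumption 3 (initial conditions).** The set $S$ is compact, $\varphi^t(S)\subset\mathbb D^n$ for all $t\ge0$, and $S$ contains a neighbourhood of $0$ in $\mathbb R^n$.

These assumptions hold throughout. By the Borel–Cantelli lemma, Assumption 2 holds for almost every real Hurwitz matrix.

The dot product is bilinear, and $\Delta(s,R)$ is the closed disc of centre $s$ and radius $R$. Positive constants $c,C$ may change from line to line. They may depend on $F,S,T,g,h$, but never on $\delta$ or on the observer. Set
$$\theta=\max_j|\arg\mu_j|,\qquad q=\frac{\pi}{\pi-2\theta},\qquad \rho=\frac{\pi}{2\pi-2\theta},$$
$$\kappa=n+(n-1)q=\frac{n-\rho}{1-\rho},\qquad \ell=\log\frac1\delta .$$
Note that $1/2\le\rho<1$ and $\kappa>n$.

By Poincaré's linearization theorem, the principal eigenfunctions $\Phi=(\phi_1,\dots,\phi_n)$ satisfy $\phi_j\circ\varphi^t=e^{-\mu_jt}\phi_j$ and map the basin biholomorphically onto its image (see Mezić, 2020). We normalize them so that $\overline{\phi_j(\bar x)}=\phi_{j^*}(x)$, where $\mu_{j^*}=\bar\mu_j$. This involution acts on multi-indices by $\alpha\mapsto\alpha^*$. The *Koopman modes* $u_\alpha$ of a function $u$, holomorphic near $0$, are defined by
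$$u=\sum_{\alpha\in\mathbb N^n}u_\alpha\Phi^\alpha\quad\text{near }0 .$$
They satisfy $|u_\alpha|\le C^{|\alpha|+1}$. We do not assume that this series converges on the polydisc.

The numbers $\mu_\alpha=\alpha\cdot\mu$ are distinct and satisfy $c|\alpha|\le\operatorname{Re}\mu_\alpha\le|\mu_\alpha|\le C|\alpha|$. They lie in the convex cone spanned by the $\mu_j$, which is the sector $\Sigma=\{|\arg s|\le\theta\}\cup\{0\}$. The set $I_r=\{\alpha:|\mu_\alpha|\le r\}$ has cardinality of order $r^n$.

**Lemma 1.** *For every $a>0$, there is $C$ such that, for $R\ge1$,*
$$\sum_{0<|k|\le aR}\log^+\frac{R}{|k\cdot\mu|}\le CR^n .$$

**Proof.** Fixing $k_2,\dots,k_n$ shows that, for $t\ge1$, at most $CtR^{n-1}$ terms have $|k\cdot\mu|\le t$. By Assumption 2, each term with $|k\cdot\mu|\le1$ is at most $CR$. The other terms add up to at most $\int_1^R CtR^{n-1}\,dt/t$. ∎

### 2.2 Dual Koopman observers and the noise floor

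Let $A_F=F\cdot\nabla$ on $X$, let $k_x$ be the reproducing function at $x$, and let $C_hf=(\langle f,h_i\rangle)_{i\le m}$. The dual Koopman observer of Mohet et al. (2025) is
$$\dot{\hat f}=A_F^*\hat f+L(C_h\hat f-y),\qquad \hat g=\langle\hat f,g\rangle. \tag{1}$$
It tracks $k_{\overline{x(t)}}$, for which $\langle k_{\bar x},g\rangle=g(x)$.

The mode $u_\alpha$ depends linearly on finitely many Taylor coefficients of $u$. Hence there is a polynomial $\psi_\alpha$ such that $\langle\psi_\alpha,u\rangle=u_\alpha$ for $u\in X_{\mathbb R}$. It satisfies $A_F^*\psi_\alpha=-\mu_\alpha\psi_\alpha$, and $\psi_0=k_0=1$.

We call (1) a *stable polynomial observer* if $\hat f(0)=k_0$, the constant gain $L$ takes its values in the span of finitely many $\psi_\alpha$ with $\alpha\ne0$, and $A_F^*+LC_h$ is Hurwitz on this span. Such an observer is a finite-dimensional linear system.

Whatever the space, the gain or the initial guess, a well-posed observer of the form (1) is affine in $y$. The same is true of truncations and of time-varying gains chosen in advance. An affine estimator with finite worst-case error has the form
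$$\hat g=c_0+\int_0^Ty(t)\cdot dk(t),\tag{2}$$
where $k$ is a $\mathbb C^m$-valued measure with total variation $\|k\|$.

**Definition 2.** The *worst-case error* of (2) is the supremum of $|\hat g-g(\varphi^T(x_0))|$ over $x_0\in S$ and $\|w\|_\infty\le\delta$. The *noise floor* $E(\delta)$ is its infimum over all estimators (2). The infimum over stable polynomial observers is denoted by $E_{\rm KO}(\delta)$.

The worst-case error equals $\sup_S|e|+\delta\|k\|$, where
$$e(x)=c_0+\int_0^Th(\varphi^t(x))\cdot dk(t)-g(\varphi^T(x)) \tag{3}$$
is the bias. We allow complex noise. Restricting to real noise changes the error by a factor of at most three.

### 2.3 Generic outputs and rich observables

Fix $\gamma\in(0,1)$ with $\gamma\sup_{\mathbb D^n}|\phi_j|\le1/2$ for all $j$. Let $\omega_\alpha$ be independent random vectors, uniform on a fixed cube of $\mathbb R^m$ centred at $0$, which may be arbitrarily small. For $h^0\in X_{\mathbb R}^m$, set
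$$h=h^0+\sum_\alpha\gamma^{|\alpha|}\big[(1+i)\omega_\alpha+(1-i)\omega_{\alpha^*}\big]\Phi^\alpha\ \in X_{\mathbb R}^m .$$

**Definition 3.** A property holds for *almost every output* if, for every $h^0$, it holds with probability one.

This follows the idea of prevalence (Hunt, Sauer and Yorke, 1992). Modes belonging to different pairs $\{\alpha,\alpha^*\}$ are independent. Conditioning on all but one coordinate of $\omega_\alpha$ gives
$$\mathbb P\big(|b+v\cdot h_\alpha|\le t|v|\big)\le Ct\gamma^{-|\alpha|}\qquad(b\in\mathbb C,\ v\in\mathbb C^m\setminus\{0\}).\tag{4}$$
By the Borel–Cantelli lemma, almost every output therefore satisfies
$$|h_\alpha|\ge c^{|\alpha|+1}\quad\text{for all }\alpha.\tag{5}$$

**Definition 4.** The observable $g$ is *rich* if there are $\chi,C>0$ such that, for all large $r$, at least $\chi r^n$ indices $\alpha\in I_r$ satisfy $|g_\alpha|\ge e^{-Cr}$. It is *nearly rich* if the same holds with $e^{-Cr\log r}$.

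Section 6 shows that the coordinates of almost every polynomial system are nearly rich.

## 3 Attainable accuracy

We compare here what nonlinear and linear estimators can achieve under (5). There is $T_0>0$ such that, for $x$ near $S$, $t\ge T_0$ and $u\in\{g,h\}$,
$$u(\varphi^t(x))=\sum_\alpha u_\alpha\Phi^\alpha(x)e^{-\mu_\alpha t},\qquad |u_\alpha\Phi^\alpha(x)e^{-\mu_\alpha T_0}|\le Ce^{-|\mu_\alpha|}.\tag{6}$$
Write $y_x(t)=h(\varphi^t(x))$.

**Proposition 5.** *Under (5), some nonlinear estimator has worst-case error $O(\delta)$.*

**Proof.** Suppose that $y_x=y_{x'}$ on $[0,T]$. By analyticity, this holds for all $t\ge0$. Comparing the coefficients of $e^{-\mu_jt}$ in (6) gives $\Phi(x)=\Phi(x')$, so $x=x'$. In the same way, $D_xy_x\,v=0$ implies $D\Phi(x)v=0$, so $v=0$. By compactness, $\|y_x-y_{x'}\|_\infty\ge c|x-x'|$ on $S$. It suffices to choose $\hat x\in S$ minimizing $\|y-y_{\hat x}\|_\infty$ and to return $g(\varphi^T(\hat x))$. ∎

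**Proposition 6.** *Under (5), $E(\delta)\le\exp(-c\ell^{1/\kappa})$ for small $\delta$.*

**Proof. Duality.** For a finitely supported complex measure $\nu$ on $S$, let
$$Y(t)=\int h\circ\varphi^t\,d\nu,\qquad Z(t)=\int g\circ\varphi^t\,d\nu .$$
Suppose that $\|\nu\|\le1$ and $\sup_{[0,T]}|Y|\le\delta$ imply $|Z(T)|\le\varepsilon$. By the Hahn–Banach theorem, the functional $(\nu,Y)\mapsto Z(T)$ can be written as $\Lambda_1\nu+\Lambda_2Y$ with $\|\Lambda_1\|+\delta\|\Lambda_2\|\le\varepsilon$. Testing on Dirac masses shows that the estimator $\Lambda_2$ has worst-case error at most $\varepsilon$. It remains to bound $Z(T)$ for such $\nu$.

**Analytic continuation.** Let $\Gamma=\{|\arg t|<\pi/2-\theta\}$. The trajectories from $S$ stay in a compact subset of $\mathbb D^n$. Together with (6), this shows that $Y$ and $Z$ are holomorphic and bounded by $C$ on a fixed domain, the union of $T_0+\Gamma$ and a neighbourhood of $[0,\infty)$. For $t\in\Gamma$,
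$$Y(T_0+t)=\sum_\alpha Y_\alpha e^{-\mu_\alpha t},\qquad Z(T_0+t)=\sum_\alpha Z_\alpha e^{-\mu_\alpha t}.$$
Here $|Y_\alpha|+|Z_\alpha|\le Ce^{-|\mu_\alpha|}$, and $|Z_\alpha|\le C^{|\alpha|+1}|Y_\alpha|$ by (5).

The two-constants theorem gives $|Y|\le C\delta^c$ on a fixed disc around $T_0+1$. The map $t\mapsto(t^q-1)/(t^q+1)$ sends $\Gamma$ onto the unit disc. The three-circles theorem in this variable yields
$$|Y(T_0+t)|\le C\exp(-c\,\ell\,t^{-q}),\qquad t\ge1.\tag{7}$$

**Separation of the modes.** Let $r$ be large, $N=\#I_r$, and $\zeta_\alpha=e^{-\mu_\alpha/r}$. For $\alpha,\alpha'\in I_r$, we have $|\zeta_\alpha-\zeta_{\alpha'}|\ge c|\mu_\alpha-\mu_{\alpha'}|/r$. Let $\sum_{j<N}a_j\zeta^j$ be the Lagrange polynomial equal to $1$ at $\zeta_\alpha$ and to $0$ at the other nodes indexed by $I_r$. By Lemma 1,
$$\sum_j|a_j|\le\prod_{\alpha'\in I_r\setminus\{\alpha\}}\frac2{|\zeta_\alpha-\zeta_{\alpha'}|}\le e^{C_1r^n}.$$
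Set $\tau=Kr^{n-1}$ with $K=2(C_1+1)/\cos\theta$. Every index $\alpha'\notin I_r$ has $|\zeta_{\alpha'}|\le1$ and $\operatorname{Re}\mu_{\alpha'}\ge r\cos\theta$. Hence
$$\Big|\sum_ja_jY(T_0+\tau+j/r)-Y_\alpha e^{-\mu_\alpha\tau}\Big|\le Ce^{C_1r^n-\tau r\cos\theta}.$$
Since $\tau+N/r\le Cr^{n-1}$, estimate (7) gives, for $|\mu_\alpha|\le\frac r2\cos\theta$,
$$|Y_\alpha|\le Ce^{-r^n}+C\exp\big(Cr^n-c\,\ell\,r^{-(n-1)q}\big).$$
Take $r$ to be a sufficiently small multiple of $\ell^{1/\kappa}$. Then
$$|Y_\alpha|\le Ce^{-r^n}\quad\text{for }|\mu_\alpha|\le\tfrac r2\cos\theta.\tag{8}$$
It follows that $\sum_\alpha|Z_\alpha|\le Ce^{-cr}$, so $|Z|\le Ce^{-cr}$ on $T_0+\Gamma$. A last application of the two-constants theorem gives $|Z(T)|\le Ce^{-cr}$, with a smaller $c$. ∎

## 4 Transfer functions on the Koopman spectrum

In this section, we show that an accurate linear estimator has a transfer function of controlled growth. We write $H_\alpha=(g_\alpha,h_\alpha)\in\mathbb C^{1+m}$. We consider holomorphic maps $G=(G_0,G_1)$, with $G_0$ scalar and $G_1$ valued in $\mathbb C^m$.

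### 4.1 From the eigenvalues to the sector

The first lemma says that the scalar $G(\mu_\alpha)\cdot H_\alpha$ controls the whole vector $G_1(\mu_\alpha)$ at most eigenvalues, simultaneously for all $G$.

**Lemma 7.** *For almost every output, the following holds for all large $r$ and all $U\ge r$. If $G$ is holomorphic on $\Delta(s_0,2R)$ and $|G_0|,|G_1|\le e^U$ there, then*
$$|G_1(\mu_\alpha)|\le e^{Cr}|G(\mu_\alpha)\cdot H_\alpha|+e^{-2U}$$
*for all but at most $C(U+r^{n-1}\log r)$ of the indices $\alpha\in I_r$ with $\mu_\alpha\in\Delta(s_0,R)$.*

The second lemma is deterministic.

**Lemma 8.** *There are $\Lambda\ge3$ and $c_1,W_0>0$ with the following property. Let $s_0\in\Sigma$, $t>0$ and $W_0\le W\le c_1R^n$. Let $G_1$ be holomorphic on $\Delta(s_0,\Lambda R)$, with $|G_1|\le te^W$ there. Suppose that $|G_1(\mu_\alpha)|\le t$ for all but at most $c_1R^n$ of the points $\mu_\alpha\in\Delta(s_0,R)$. Then $|G_1|\le te^{W/2}$ on $\Delta(s_0,R)$.*

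Both lemmas are proved in the appendix. From now on, we fix an output for which (5) and Lemma 7 hold.

**Lemma 9.** *There is $\sigma>0$ with the following property. Let $r$ be large, $U\ge r$ and $t\ge1$. Suppose that $G$ is entire, that $|G_0|,|G_1|\le e^U$ on $\Delta(0,4r)$, and that $|G(\mu_\alpha)\cdot H_\alpha|\le t$ for $0\ne\alpha\in I_{2r}$. Then, on $\Sigma\cap\Delta(0,r)$,*
$$\log^+|G_1|\le\log t+Cr+C\eta^\sigma U,\qquad\text{where }\ \eta=\frac U{r^n}+\frac{\log r}r .$$

**Proof.** Apply Lemma 7 on $\Delta(0,2r)$, with $2r$ and $2U$ in place of $r$ and $U$. It shows that $|G_1(\mu_\alpha)|\le t_1:=te^{Cr}$ for all but $C\eta r^n$ indices of $I_{2r}$.

Let $s_0\in\Sigma\cap\Delta(0,r)$. Starting from $|G_1|\le t_1e^U$ on $\Delta(s_0,r)$, apply Lemma 8 with $R=r\Lambda^{-j}$ and $W=2^{1-j}U$, for $j=1,2,\dots$. Step $j$ is allowed as long as $2^{1-j}U\ge W_0$ and $C\eta\le c_1\Lambda^{-jn}$. At the first $j$ for which it is not allowed, we have $|G_1(s_0)|\le t_1\exp(2^{1-j}U)$ and
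$$2^{1-j}U\le W_0+C\eta^\sigma U,\qquad \sigma=\frac{\log2}{n\log\Lambda}.\qquad∎$$

### 4.2 Growth of the transfer function

Fix an estimator (2) with worst-case error at most $\varepsilon$, where $\delta\le\varepsilon\le1$. Define
$$G_0(s)=-e^{-sT},\qquad G_1(s)=\int_0^Te^{-st}\,dk(t).$$
Since $\|k\|\le\varepsilon/\delta$, we have $|G_1(s)|\le e^{\ell+T|s|}$. The modes of the bias (3) are
$$e_\alpha=G(\mu_\alpha)\cdot H_\alpha,\qquad\alpha\ne0 .$$

If $S$ contains a neighbourhood of $0$ in $\mathbb C^n$, Cauchy's estimates give
$$|e_\alpha|\le\varepsilon e^{Cr},\qquad0\ne\alpha\in I_r.\tag{9}$$
In general, $|e|\le\varepsilon$ on a real ball and $|e|\le C\varepsilon e^\ell$ on a fixed complex ball. Apply the two-constants theorem to $\zeta\mapsto e(\operatorname{Re}x+\zeta\operatorname{Im}x/|\operatorname{Im}x|)$ on a half-disc. This gives $|e(x)|\le\varepsilon e^{C\ell|\operatorname{Im}x|}$ near $0$, and hence $|e(\Phi^{-1}(z))|\le\varepsilon e^{C\ell|z|}$. Cauchy's estimates on the polydisc of radius $\min(c,|\alpha|/\ell)$ then yield
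$$|e_\alpha|\le\varepsilon\exp\big(Cr\log(2+\ell/r)\big),\qquad0\ne\alpha\in I_r.\tag{10}$$

**Proposition 10.** *There are $B,K_0$ such that, for small $\delta$ and $K_0\ell^{1/\kappa}\le r\le\ell$,*
$$V(r):=\max_{|s|\le r}\log^+|G_1(s)|\le M(r):=B\ell^{1-\rho}r^\rho .$$

**Proof.** We use parameters $B>1+4T$, $\lambda\in(0,1/4)$ and $K_0$, to be chosen in this order. In this proof, $C$ does not depend on them.

We have $V(r)\le\ell+Tr<M(r)$ for $\ell\le r\le4\ell$. If the claim fails, there is a largest $r_0<\ell$ with $V(r_0)=M(r_0)$, and $r_0\ge K_0\ell^{1/\kappa}$.

**Bounds on the sector.** Consider the radii $r_j=2^{-j}\ell$, $j\ge0$, that are at least $\lambda r_0$. Let $U_j=M(4\max(r_j,r_0))$. Then $U_j\ge r_j$, and $|G_0|,|G_1|\le e^{U_j}$ on $\Delta(0,4r_j)$. By Lemma 9 and (10), on $\Sigma\cap\Delta(0,r_j)$,
$$\log^+|G_1|\le b_j:=Cr_j\log(2+\ell/r_j)+C\eta_j^\sigma U_j,\qquad\eta_j=\frac{U_j}{r_j^n}+\frac{\log r_j}{r_j}.$$
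The identity $\kappa=(n-\rho)/(1-\rho)$ gives $\ell^{1-\rho}r_0^{\rho-n}\le K_0^{\rho-n}$. Summing two geometric series, we obtain
$$\sum_j\eta_j^\sigma\le C_{B,\lambda}\big(K_0^{-\sigma(n-\rho)}+r_0^{-\sigma/2}\big).\tag{11}$$

**Bounds outside the sector.** The map $s\mapsto(-s)^\rho$ sends $\{|s|<\ell\}\setminus\Sigma$ conformally onto a half-disc. Consider harmonic measure in this domain, seen from a point of modulus $r_0$. The part of the boundary in $|s|\le\lambda r_0$ has measure at most $C\lambda^\rho$. The part in $|s|\ge r$ has measure at most $C\min(1,(r_0/r)^\rho)$.

Since $\log^+|G_1|$ is subharmonic, it follows that, for $|s|=r_0$ and $s\notin\Sigma$,
$$\log^+|G_1(s)|\le C\lambda^\rho M(r_0)+C\sum_j\min\Big(1,\frac{r_0^\rho}{r_j^\rho}\Big)b_j+C\frac{r_0^\rho}{\ell^\rho}(1+T)\ell .$$
For $|s|=r_0$ and $s\in\Sigma$, the same inequality follows from a single term of the sum. Moreover,
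$$\sum_jr_j^{1-\rho}\log(2+\ell/r_j)\le C\ell^{1-\rho},\qquad\min\Big(1,\frac{r_0^\rho}{r_j^\rho}\Big)U_j=4^\rho M(r_0).$$
Therefore
$$M(r_0)=V(r_0)\le CM(r_0)\Big(\frac1B+\lambda^\rho+\sum_j\eta_j^\sigma\Big).$$
Choose $B$ large, $\lambda$ small, $K_0$ large, and finally $\delta$ small. By (11), the right-hand side is then less than $M(r_0)$, a contradiction. ∎

## 5 The noise floor of the dual Koopman observer

We first show that observers of the form (1) are essentially as accurate as arbitrary affine estimators. We then determine the noise floor and bound the cost of fast convergence.

### 5.1 Realization by stable observers

**Proposition 11.** *If $g$ is nearly rich, then $E\le E_{\rm KO}\le2E$ for almost every output.*

**Proof. A density property.** We claim that the functions $H_\alpha e^{-\mu_\alpha t}$, $\alpha\ne0$, span a dense subspace of $L^1(0,\infty;\mathbb C^{1+m})$. Let $G$ be the Laplace transform of a bounded function that annihilates them. Then $|G(s)|\le C/\operatorname{Re}s$ and $G(\mu_\alpha)\cdot H_\alpha=0$ for $\alpha\neq0$.

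For large $r$, take $s_0=r/2$, $R=r/(4\Lambda)$ and $U=cr^n$, with $c$ small. Lemma 7, followed by Lemma 8 with $t=e^{-2U}$ and $W=2U$, gives $|G_1(r/2)|\le e^{-cr^n}$. A bounded holomorphic function on a half-plane that decays faster than exponentially along the real axis is zero. Hence $G_1=0$.

It follows that $G_0(\mu_\alpha)=0$ whenever $\alpha\ne0$ and $g_\alpha\ne0$. There are at least $cr^n$ such indices in $I_r$, so these zeros violate the Blaschke condition. Thus $G_0=0$, which proves the claim.

**Construction of the gain.** Take an estimator (2) with worst-case error $\varepsilon$. Subtracting its bias at $x=0$ gives the estimator $g(0)+\int(y-h(0))\cdot dk$, whose error is at most $2\varepsilon$. The outputs $y_x$, $x\in S$, are equicontinuous. At an arbitrarily small extra cost, we may therefore replace $dk$ by $\tilde k(t)\,dt$ with $\|\tilde k\|_{L^1}\le\|k\|$.

Let the columns $L_i$ of $L$ be finite combinations of the $\psi_\alpha$, $\alpha\ne0$. Define a row $a(t)$ and a square matrix $b(t)$ by their columns
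$$a_i(t)=\langle e^{tA_F^*}L_i,g\rangle,\qquad b_i(t)=C_he^{tA_F^*}L_i .$$
The pair $(a_i,b_i)$ is an arbitrary finite combination of the functions in the claim. We can thus make $b$ arbitrarily small in $L^1(0,\infty)$, and $a$ arbitrarily close to $-\tilde k(T-\cdot)\mathbf 1_{[0,T]}$.

With $\hat f(0)=k_0$, the innovation $v=C_h\hat f-y$ satisfies $v=b*v-(y-h(0))$, and $\hat g=g(0)+a*v$. So $\hat g(T)$ approximates $g(0)+\int_0^T\tilde k\cdot(y-h(0))\,dt$, uniformly for bounded $y$.

Finally, on the span of the $\psi_\alpha$ that were used,
$$\det(s-A_F^*-LC_h)=\det(I-\hat b(s))\prod_\alpha(s+\mu_\alpha),$$
where $\hat b$ is the Laplace transform of $b$. This has no zero in $\operatorname{Re}s\ge0$ once $\|b\|_{L^1}<1$. The observer is therefore stable. ∎

### 5.2 Main result

**Theorem 12.** *Suppose that Assumptions 1–3 hold, with $n\ge2$, and let $g\in X_{\mathbb R}$ be nonconstant. For almost every output with $m$ components, there are $c,C>0$ such that the following holds for small $\delta$, with $\ell=\log(1/\delta)$.*

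1. *The noise floor satisfies*
$$\exp(-C\ell^{n/\kappa})\le E(\delta)\le\exp(-c\ell^{1/\kappa}).$$
*In particular, $E(\delta)$ is not $O(\delta^a)$ for any $a>0$.*
2. *If $g$ is nearly rich, then*
$$\exp(-C\ell^{1/\kappa}\log\ell)\le E(\delta)\le E_{\rm KO}(\delta)\le\exp(-c\ell^{1/\kappa}).$$
3. *If $g$ is rich and $S$ contains a neighbourhood of $0$ in $\mathbb C^n$, then*
$$\log\frac1{E(\delta)}\asymp\log\frac1{E_{\rm KO}(\delta)}\asymp\ell^{1/\kappa}.$$

**Proof.** The upper bounds follow from Propositions 6 and 11. Each claimed lower bound is much larger than $\delta$. It therefore suffices to bound $\varepsilon$ from below in the setting of Section 4.2.

Let $K\ge K_0$ be a large constant, and set
$$r=K\ell^{1/\kappa},\qquad U=M(\Lambda r)=B\Lambda^\rho K^{\rho-n}r^n .$$
By Proposition 10, $|G_0|,|G_1|\le e^U$ on $\Delta(0,\Lambda r)$ for small $\delta$. By Lemma 7,
$$|G_1(\mu_\alpha)|\le e^{Cr}|e_\alpha|+e^{-2U}\tag{12}$$
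for all $\alpha\in I_r$ outside an exceptional set, in which we include $0$. By choosing $K$ large and then $\delta$ small, we make both $3U$ and the size of this set smaller than any prescribed multiple of $r^n$.

**Arbitrary observables.** Suppose that $\varepsilon\le e^{-3U}$. Since $r\log\ell=o(U)$, estimates (10) and (12) give $|G_1(\mu_\alpha)|\le2e^{-2U}$ outside the exceptional set. Lemma 8, with $s_0=0$, $R=r$ and $W=3U$, yields $|G_1|\le2e^{-U/2}$ on $\Delta(0,r)$.

Fix $\alpha\ne0$ with $g_\alpha\ne0$. Then
$$|g_\alpha e^{-\mu_\alpha T}|\le|e_\alpha|+2|h_\alpha|e^{-U/2}.$$
The right-hand side tends to zero with $\delta$, which is impossible. Hence $\varepsilon>e^{-3U}\geq\exp(-C\ell^{n/\kappa})$.

**Rich and nearly rich observables.** Make the exceptional set smaller than $\chi r^n$. Then some index $\alpha$ from Definition 4 satisfies (12), and
$$|g_\alpha|e^{-Tr}\le|e_\alpha|+|h_\alpha||G_1(\mu_\alpha)|\le e^{Cr}\big(|e_\alpha|+e^{-2U}\big).$$
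Since $U\asymp r^n$ and $n\ge2$, the term $e^{Cr-2U}$ is negligible compared with the left-hand side. Thus $|e_\alpha|\ge e^{-Cr}|g_\alpha|$. Assertion 2 now follows from (10), and assertion 3 from (9). ∎

**Remark 13.** Some condition on the modes of $g$ is needed in assertions 2 and 3. If $g$ is a finite combination of eigenfunctions, then (8) gives $E(\delta)\le\exp(-c\ell^{n/\kappa})$, so the lower bound in assertion 1 is attained.

**Remark 14.** The proofs of the bounds on $E$ apply unchanged to the target $g(x(t_0))$, for any fixed $t_0\ge0$. With $t_0=0$, they show that the initial state is not a bounded linear function of the output window. For these systems and outputs, Koopman exact observability in finite time (Tang, 2026, Definition 5) therefore fails, whatever the reproducing kernel Hilbert space.

### 5.3 The cost of fast convergence

Lemma 7 also quantifies the overshoot noticed by Mohet et al. (2025).

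**Corollary 15.** *Let $g$ be nearly rich. For almost every output, there is $c>0$ such that the following holds for $\beta<0$ with $|\beta|$ large. Consider an observer*
$$\hat g(t)=c_0(t)+\int_0^tk(t-\tau)\cdot y(\tau)\,d\tau,\qquad|k(t)|\le M_\beta e^{\beta t}.$$
*If its noise-free error is $O(e^{\beta t})$ uniformly for $x_0$ in a neighbourhood of $0$ in $\mathbb C^n$, then $M_\beta\ge\exp(c|\beta|^n)$.*

**Proof.** For $\alpha\neq0$, the mode of index $\alpha$ of the error is
$$e^{-\mu_\alpha t}\Big(h_\alpha\cdot\int_0^tk(\tau)e^{\mu_\alpha\tau}d\tau-g_\alpha\Big),$$
and it is $O(e^{\beta t})$ by Cauchy's estimates. Set $G_0=-1$, $G_1(s)=\int_0^\infty k(\tau)e^{s\tau}d\tau$ and $r=|\beta|/4$. Then $G(\mu_\alpha)\cdot H_\alpha=0$ for $0\ne\alpha\in I_r$, and $|G_1|\le M_\beta$ on $\Delta(0,2r)$.

Suppose that $\log M_\beta\le U:=c'r^n$, with $c'$ small. By Lemma 7, some nonzero index from Definition 4 satisfies $|G_1(\mu_\alpha)|\le e^{-2U}$. Then $e^{-Cr\log r}\le|g_\alpha|\le e^{Cr-2U}$, which is false for large $r$. ∎

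## 6 Polynomial systems and examples

We now verify the richness conditions for the state coordinates. These conditions depend only on $F$ near the origin, and not on the normalization of $\Phi$. For a polynomial field with Hurwitz linear part, Assumption 1 can always be arranged by a dilation of the state.

### 6.1 Two classes of systems

**Proposition 16.** *Let $J$ be a real Hurwitz matrix satisfying Assumption 2.*

1. *If $b\in\mathbb R^n$ and $b\cdot v\ne0$ for every eigenvector $v$ of $J$, then every coordinate is rich for $F(x)=Jx+(b\cdot x)x$.*
2. *Fix $d\ge2$. For Lebesgue almost every real polynomial map $P$ with terms of degrees $2,\dots,d$, every coordinate is nearly rich for $F(x)=Jx+P(x)$.*

**Proof. (1)** Scale the eigenvectors so that $Jv_j=-\mu_jv_j$ and $b\cdot v_j=-\mu_j$. Direct differentiation shows that
$$\Phi^{-1}(z)=\frac{\sum_jz_jv_j}{1-\sum_jz_j},\qquad\text{so}\qquad(p_i)_\alpha=\frac{(|\alpha|-1)!}{\alpha!}\sum_j\alpha_j(v_j)_i\quad(\alpha\neq0).$$
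The first factor is at least $1/|\alpha|$. Choose $j$ with $(v_j)_i\ne0$. Of two indices that differ by one in their $j$th entry only, at least one makes the last sum at least $|(v_j)_i|/2$ in modulus. Hence $|(p_i)_\alpha|\ge c/|\alpha|$ on a set $\mathcal A$ with $\#(\mathcal A\cap I_r)\ge cr^n$ for large $r$.

**(2)** Fix $b$ and the $v_j$ as above, and normalize $\Psi=\Phi^{-1}$ by $\partial_j\Psi(0)=v_j$. Its Taylor coefficients satisfy $-(\mu_\alpha I+J)\Psi_\alpha=[z^\alpha](P\circ\Psi)$ for $|\alpha|\geq2$. By induction, $Q_\alpha(P):=(p_i)_\alpha$ is a polynomial of degree less than $|\alpha|$ in the coefficients of $P$.

Let $\mathcal B\subset\mathbb R^N$ be any ball of coefficients that contains the field of part (1). Then $\sup_{\mathcal B}|Q_\alpha|\ge c/|\alpha|$ for $\alpha\in\mathcal A$. The inequality of Brudnyi and Ganzburg (1973) states that a real polynomial $Q$ of degree at most $k$ satisfies
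$$\sup_{\mathcal B}|Q|\le\big(4N|\mathcal B|/|\mathcal E|\big)^k\sup_{\mathcal E}|Q|$$
for every measurable $\mathcal E\subset\mathcal B$ of positive measure. It extends to complex $Q$ by taking real parts after a rotation.

Consequently, the subset of $\mathcal B$ on which $|Q_\alpha|\le|\alpha|^{-(n+1)|\alpha|}\sup_{\mathcal B}|Q_\alpha|$ has measure at most $C|\alpha|^{-n-1}$. These measures are summable over $\alpha\in\mathcal A$. For almost every $P$, all but finitely many $\alpha\in\mathcal A$ therefore satisfy $|Q_\alpha(P)|\ge e^{-C|\alpha|\log|\alpha|}$. ∎

### 6.2 Examples

Consider the planar system $\dot x=Jx+\frac14(x_1+x_2)x$, and let $S$ be the closed Euclidean ball of radius $0.9$ in $\mathbb C^2$. For both matrices below, the Euclidean norm decreases along trajectories in the ball of radius $\sqrt2$. Assumptions 1–3 hold, and assertion 3 of Theorem 12 applies to each coordinate.

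I) For $J=\operatorname{diag}(-1,-\sqrt2)$, we have $\theta=0$ and $\log(1/E(\delta))\asymp(\log1/\delta)^{1/3}$.

II) For $J=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}$, we have $\theta=\pi/4$ and $\log(1/E(\delta))\asymp(\log1/\delta)^{1/4}$.

These laws hold even when $m=2$ and $h$ is a small generic perturbation of the identity. The state is then a static analytic function of the output, yet no linear observer recovers it with a Hölder error bound.

## 7 Conclusion and perspectives

Under Assumptions 1–3 and for generic outputs, the linearity of the dual Koopman observer has a cost that no choice of gain or function space removes. For nearly rich observables, the number of correct digits is, up to a logarithmic factor, the $\kappa$th root of the number of digits supplied by the sensor. A nonlinear estimator loses only a bounded number of digits.

Several questions remain. We do not know whether the factor $\log\ell$ in assertion 2 of Theorem 12 is needed. Nongeneric outputs are not covered, and they can behave much better, as $h(x)=x$ shows. The same restriction applies to outputs augmented by monomials $y^\alpha$, as proposed by Mohet et al. (2025). It would be useful to know whether finitely many such monomials can lower $\kappa$.

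## Appendix

**Proof of Lemma 7.** We may assume that $r$ is an integer. We may also assume that $U\le r^n$, since otherwise the bound on the number of exceptions is trivial. Choose a deterministic $C_1$ such that $1+|H_\alpha|\le e^{C_1r}$ on $I_r$. By (4), there is $C_0>0$ such that, for $\alpha\in I_r$, $v\ne0$ and $b\in\mathbb C$,
$$\mathbb P\big(|b+v\cdot h_\alpha|\le6e^{-C_0r}|v|\big)\le e^{-r}.\tag{13}$$

*Polynomials.* Let $P=(P_0,P_1)$ be a polynomial map of degree less than $d$. Call $\alpha\in I_r$ *bad* for $P$ if
$$e^{-3r^n}\le|P_1(\mu_\alpha)|\le e^{3r^n},\qquad|P(\mu_\alpha)\cdot H_\alpha|\le e^{-C_0r}|P_1(\mu_\alpha)| .$$
We claim that, almost surely, for all large $r$ and all $d$, no such $P$ has more than $C_2(d+r^{n-1}\log r)$ bad indices.

Suppose that $P$ has a set $\mathcal B$ of $k$ bad indices. Choose integer powers of two $w_\alpha$ with $w_\alpha\le|P_1(\mu_\alpha)|\le2w_\alpha$ for $\alpha\in\mathcal B$. There are at most $\exp(Cr^n\log r)$ possible pairs $(\mathcal B,w)$. Each pair defines a deterministic seminorm on the polynomial maps of degree less than $d$:
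$$\|Q\|=\max_{\alpha\in\mathcal B}\frac{|Q_0(\mu_\alpha)g_\alpha|+|Q_1(\mu_\alpha)|}{w_\alpha}.$$
Badness implies $|P_0(\mu_\alpha)g_\alpha|\le e^{C_1r}|P_1(\mu_\alpha)|$, so $\|P\|\le4e^{C_1r}$. The space has complex dimension $(m+1)d$. The ball of radius $4e^{C_1r}$ therefore has a deterministic net of mesh $e^{-(C_0+C_1)r}$ with at most $e^{Crd}$ points.

A net point $Q$ within this distance of $P$ satisfies, for every $\alpha\in\mathcal B$,
$$|Q_1(\mu_\alpha)|\ge w_\alpha/2,\qquad|Q(\mu_\alpha)\cdot H_\alpha|\le3e^{-C_0r}w_\alpha\le6e^{-C_0r}|Q_1(\mu_\alpha)| .$$
For fixed $Q$, at least $k/2$ of these events are independent. By (13) and a union bound, the probability that some $P$ has $k$ bad indices is at most
$$\exp\big(Cr^n\log r+Crd-rk/2\big).$$
For $k\ge C_2(d+r^{n-1}\log r)$ with $C_2$ large, this is at most $e^{-r^n-rd}$. This bound is summable over $r$ and $d$, which proves the claim.

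*Holomorphic maps.* Let $P$ be the Taylor polynomial of $G$ at $s_0$ of degree less than $d$. On $\Delta(s_0,R)$, we have $|G-P|\le2^{2-d}e^U$. Since $U\ge r$, we can choose $d\le CU$ such that this error is at most $\frac14e^{-2U-(C_0+C_1)r}$.

Suppose that $\alpha\in I_r$, $\mu_\alpha\in\Delta(s_0,R)$, and
$$|G_1(\mu_\alpha)|>4e^{C_0r}|G(\mu_\alpha)\cdot H_\alpha|+e^{-2U}.$$
Then $|P_1(\mu_\alpha)|\ge\frac34|G_1(\mu_\alpha)|$ and $|P(\mu_\alpha)\cdot H_\alpha|\le\frac14e^{-C_0r}|G_1(\mu_\alpha)|$. Also $|P_1(\mu_\alpha)|\le e^U+1$. Hence $\alpha$ is bad for $P$, and the claim bounds the number of such indices. ∎

**Proof of Lemma 8.** Write $s_0=\sum_jt_j\mu_j$ with $t_j\ge0$. For large $R$, consider the cube of multi-indices with lowest corner $(\lfloor t_j\rfloor)_j$ and side $\lfloor R/(2n\max_j|\mu_j|)\rfloor$. Its points $\mu_\alpha$ lie in $\Delta(s_0,R)$. We fix $c_1$ so that there are at least $8c_1R^n$ of them. Taking $W_0$ large ensures that $R$ is large.

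Let $\mathcal E$ be the set of these points at which $|G_1|\le t$. Let $d=\lceil W/\log\Lambda\rceil\le2c_1R^n$. Choose Fekete points $s_1,\dots,s_d\in\mathcal E$, that is, points maximizing $\prod_{i<j}|s_i-s_j|$. The set $\mathcal E'$ of the remaining points has at least $5c_1R^n$ elements. By maximality,
$$\prod_{j\ne i}|s_i-s_j|\ge\prod_{j\ne i}|s-s_j|\qquad(s\in\mathcal E').$$
Take logarithms, average over $s\in\mathcal E'$, and apply Lemma 1 for each $j$. This gives $\prod_{j\ne i}|s_i-s_j|\ge(cR)^{d-1}$. The Lebesgue constant of these nodes on $\Delta(s_0,R)$ is therefore at most $C_3^d$, where $C_3\ge2$ depends only on $\mu$.

Let $P$ be the Taylor polynomial of $G_1$ at $s_0$ of degree less than $d$. On $\Delta(s_0,R)$, we have $|G_1-P|\le2\Lambda^{-d}te^W\le2t$. So $|P|\le3t$ at the nodes, and $|G_1|\le5C_3^dt$ on $\Delta(s_0,R)$. With $\Lambda=C_3^4$, this is at most $5C_3te^{W/4}$. It is at most $te^{W/2}$ provided that $W_0\ge4\log(5C_3)$. ∎
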